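\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\bar u}
\newcommand{\eps}{\varepsilon}

\title{Learning rate search by trial runs for stochastic gradient descent optimization methods: non-convergence for fixed budgets and exact convergence orders for growing budgets}
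\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereich, Jentzen, and Riekert proposed to adapt the learning rate of stochastic gradient descent (SGD) and Adam by a local search: a few neighbouring learning rates are tried in short runs, and the one with the smallest test loss is adopted. Their convergence theorem treats a simplified rule and an isotropic quadratic loss. We determine the long-time behaviour of the search itself. For analytic losses and every choice of hyperparameters, the method almost surely does not converge to any point at which the loss and its gradient are noisy. This covers SGD, momentum SGD, RMSprop, and Adam in the training of deep neural networks. For SGD, convergence in probability fails too. We then repair the method for SGD. If the trial runs and test sets grow in proportion to the training time, the iterates converge and the excess risk after $n$ steps has exact order $n^{-1/2}$. If the candidates also share their test set, it has the optimal order $n^{-1}$. No constant of the problem has to be known. These orders hold globally under a coercivity condition, and locally at non-degenerate minimizers of general non-convex objectives.
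\end{abstract}

\tableofcontents

\section{Introduction}

When the gradients at a minimizer are noisy, stochastic gradient descent (SGD) methods can only converge if their learning rates tend to zero, and the speed of this decay governs the error. One would like the test loss to choose the decay. In the method of Dereich, Jentzen \& Riekert \cite{DJR}, training is interrupted whenever the loss stalls, and a \emph{search} is carried out. Given the current learning rate $\gamma$, an integer $k\ge2$, and a factor $\eta>1$, one tries the candidates
\begin{equation}\label{eq:grid}
\gamma e^{u_1},\dots,\gamma e^{u_k},\qquad u_i=\bigl(i-\tfrac{k+1}{2}\bigr)\ln\eta .
\end{equation}
Each candidate is used for a trial run of $s$ steps, which is evaluated on $N$ fresh test samples. Training resumes with the best candidate. We call $(s,N)$ the \emph{budget} of the search. In the experiments of \cite{DJR} this method beats Adam with the default learning rate. The convergence theorem in \cite[Theorem~1.1]{DJR}, however, concerns a different rule, which walks down a prescribed sequence of learning rates, and the loss $|\theta-x|^2$. Convergence of the search is left open there, even for this loss.

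We show that the search does not converge, and we identify two changes which together make it converge at the optimal rate. The first is to train in epochs of length proportional to $\rho^j$, $j\in\N$, each preceded by one search whose budget is also proportional to $\rho^j$. The second is to evaluate the candidates of a search on one \emph{shared} test set, whereas \cite{DJR} uses \emph{independent} test sets. The growth factor $\rho$ has to be smaller than
\begin{equation}\label{eq:rho}
\rho_*=\exp\biggl(-\frac{\sum_{i=1}^k u_ie^{-u_i/2}}{\sum_{i=1}^k e^{-u_i/2}}\biggr)>1,
\end{equation}
a number which depends on the grid alone. For the values $k=5$, $\eta=4$ used in most experiments of \cite{DJR} we have $\rho_*=4^{36/31}\approx5$, so doubling is admissible.

In Theorem~\ref{thm:intro}, $\Theta_n$ is the iterate after $n$ training steps and $|\cdot|$ is the Euclidean norm. We write $Y_n\asymp_{\P}y_n$ if $\lim_{K\to\infty}\limsup_{n\to\infty}\P(Y_n/y_n\notin[K^{-1},K])=0$. With growing budgets the learning rate in epoch $j$ is capped at $1/j$, which is of order $1/\ln n$. The cap only guards against instability, and almost surely it is active only finitely often.

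\begin{theorem}[SGD with learning rate search]\label{thm:intro}
Let $X$ be a random variable in $Q=[0,1]^q$ with a bounded density, let $\ell$ be real analytic on a neighbourhood of $\R^d\times Q$, assume that $\nabla_\theta^2\ell$ is bounded on $\R^d\times Q$, and let $f(\theta)=\E[\ell(\theta,X)]$. Let $\vartheta\in\R^d$ and $\mu>0$ satisfy
\begin{equation}\label{eq:coercive}
\langle\theta-\vartheta,\nabla f(\theta)\rangle\ge\mu|\theta-\vartheta|^2\qquad\text{for all }\theta\in\R^d,
\end{equation}
and assume that neither $\ell(\vartheta,X)$ nor $\nabla_\theta\ell(\vartheta,X)$ is almost surely constant. Then the following holds for plain SGD, for every initial value and every initial learning rate.
\begin{enumerate}
\item With fixed budgets (Framework~\ref{fw:fixed}) and either kind of test sets, $\P(\Theta_n\to\vartheta)=0$. With independent test sets, $\Theta_n$ does not converge to $\vartheta$ in probability either.
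\item With growing budgets (Framework~\ref{fw:grow}), $1<\rho<\rho_*$, and caps $\Gamma_j=1/j$, we have $\P(\Theta_n\to\vartheta)=1$ and
\begin{equation}\label{eq:orders}
f(\Theta_n)-f(\vartheta)\asymp_{\P}
\begin{cases}n^{-1/2}&\text{for independent test sets,}\\ n^{-1}&\text{for shared test sets.}\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:shared}, \ref{thm:prob}, and~\ref{thm:main}. Condition \eqref{eq:coercive} is the coercivity condition of \cite[Section~4]{DJR}, and it does not imply convexity. The order $n^{-1}$ cannot be improved by any method, since the loss $|\theta-x|^2$ amounts to estimating a mean. Item (ii) needs neither analyticity nor a density. Corollary~\ref{cor:local} gives its local version for general non-convex objectives, without any cap.

Almost sure non-convergence does not depend on coercivity or on the use of plain SGD. The next statement is a special case of Theorem~\ref{thm:general}.

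\begin{theorem}[Non-convergence in the training of deep neural networks]\label{thm:ann}
Let $\mathcal N_\theta\colon Q\to\R$, $\theta\in\R^d$, be the realizations of a feedforward architecture with a real analytic activation, such as GELU or $\tanh$, and a trainable output bias. Let $y$ be real analytic on a neighbourhood of $Q$ and assume that no $\mathcal N_\theta$ equals $y$ on $Q$. Let $X$ have a bounded density on $Q$ and let $\ell(\theta,x)=(\mathcal N_\theta(x)-y(x))^2$. Consider Framework~\ref{fw:fixed} with independent test sets and with SGD, momentum SGD, RMSprop, or Adam. Then $\P\bigl((\Theta_n)_{n\in\N}\text{ converges}\bigr)=0$.
\end{theorem}

The mechanism is as follows. For small $\gamma$ the test noise hides the differences between the candidates, so $\ln\gamma$ moves like a centred random walk. It keeps returning to values of order one, and in between the iterate is frozen away from the minimizer. Independent test sets of size $N$ resolve differences in the risk of order $N^{-1/2}$. On a shared test set the leading noise term cancels, and differences of order $N^{-1}$ become visible. Even then the winner of a search remains random, and one needs a bound on the drift of $\ln\gamma$ that is valid for every Hessian and every noise covariance. We derive such a bound from the S-inequality of Lata{\l}a \& Oleszkiewicz \cite{LO}. This is the source of \eqref{eq:rho}.

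Our results are asymptotic, so they do not conflict with the finite-time experiments in \cite{DJR}. The positive results concern plain SGD, and their constants are not explicit. We do not prove them for Adam, nor do we prove global convergence for objectives with several critical points.

We turn to related work. Step sizes which move along a prescribed sequence in response to the data go back to Kesten \cite{Kesten}; see also \cite{DJ}. The closest predecessor of our negative results is due to Plakhov \& Cruz \cite{PC}. In dimension one they multiply the step size by one of two constants, according to the signs of consecutive gradients. They obtain divergence if the logarithm of the step size drifts upwards, and convergence to a possibly wrong point if it drifts downwards. They leave the driftless case open for their rule. We share their use of the logarithmic drift, and the search of \cite{DJR} lies exactly in the driftless case. Logarithmic step sizes under selection, including their erratic behaviour under noise, are also studied for self-adaptive evolution strategies \cite{Hansen,MN}. Non-convergence of Adam for non-vanishing deterministic learning rates is proved in \cite{DGJ}, and \cite{PDF} shows that noise defeats Pflug's convergence diagnostic.

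Selection among short runs also underlies population based training \cite{PBT}. The bias caused by short horizons is examined in \cite{WRLG}, and \cite{WYWG} analyses the tuning of one step size on a validation loss. Optimal rates without knowledge of $\mu$ are available for other methods, notably Polyak--Ruppert averaging \cite{PJ}. Non-asymptotic guarantees for tuning-free methods, including selection from a global grid, are given in \cite{AK,KJ,Lawrence,Zhao}. Those results do not cover a local search whose outcomes feed back into a single trajectory, and we know of no earlier convergence order for the search considered here. Sharing a test set is the classical device of common random numbers, and our passage from a logarithmic drift to moment bounds follows Hajek \cite{Hajek}.

Section~\ref{sec:alg} specifies the algorithms. Sections~\ref{sec:as} and~\ref{sec:prob} treat fixed budgets and disprove almost sure convergence and convergence in probability, respectively. Section~\ref{sec:one} analyses a single search with a large budget. Section~\ref{sec:conv} combines that analysis with a Lyapunov function to obtain \eqref{eq:orders}.

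\section{Description of the algorithms}\label{sec:alg}

Throughout, $X$ takes values in $Q=[0,1]^q$, the functions $\ell$, $\nabla_\theta\ell$, $\nabla_\theta^2\ell$ are continuous on $\R^d\times Q$, and $f(\theta)=\E[\ell(\theta,X)]$. A \emph{mini-batch} $\xi$ consists of a fixed number of independent copies of $X$. We write $F(\theta,\xi)$ for the average of $\ell(\theta,\cdot)$ over $\xi$, and $G=\nabla_\theta F$. A point $\theta$ is \emph{noisy} if neither $\ell(\theta,X)$ nor $\nabla_\theta\ell(\theta,X)$ is almost surely constant. The grid is given by \eqref{eq:grid}, and $\bu=u_k=-u_1$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the problem and the hyperparameters, but not on the time or the current state.

\subsection{Optimizers and searches}

An \emph{optimizer} is a sequence of measurable maps $\psi_n\colon(\R^d)^n\to\R^d$, each bounded on bounded sets. Its $n$-th step with learning rate $\gamma$ subtracts $\gamma\psi_n(g_1,\dots,g_n)$ from the iterate, where $g_1,\dots,g_n$ are the mini-batch gradients seen so far. We require that for every $K$ there is $c>0$ with the following property. For all $n$ and all $g_1,\dots,g_{n-1}$ of norm at most $K$ there is $z\in\R^d$ such that
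\begin{equation}\label{eq:opt}
|\psi_n(g_1,\dots,g_{n-1},g)|\ge c|g-z|\qquad\text{whenever }|g|\le K .
\end{equation}
Plain SGD, for which $\psi_n=g_n$, and momentum SGD clearly qualify. For Adam with $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, and first moment $m_n=\beta_1m_{n-1}+(1-\beta_1)g_n$ we have $|\psi_n|\ge|m_n|/(\epsilon+K)$, which gives \eqref{eq:opt}. The same estimate covers RMSprop.

\begin{framework}[One search]\label{fw:search}
Let $\theta\in\R^d$, $\gamma>0$, and $s,N\in\N$. For $i\in\{1,\dots,k\}$ let $\Phi^i$ be the result of $s$ steps of the optimizer with learning rate $\gamma e^{u_i}$, started at $\theta$ with empty history, and let $L_i(\cdot)$ be the average of $\ell(\cdot,x)$ over a test set of $N$ samples $x$. All samples are fresh independent copies of $X$, except that in the \emph{shared} variant the $k$ test sets coincide. Let $I$ be the smallest minimizer of $i\mapsto L_i(\Phi^i)$. The outcome of the search at $(\theta,\gamma)$ with budget $(s,N)$ is $U=u_I$.
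\end{framework}

\subsection{Fixed and growing budgets}

\begin{framework}[Fixed budgets]\label{fw:fixed}
Let $s,N,t\in\N$, $\Theta_0\in\R^d$, $\gamma_0\in(0,\infty)$, and $\Gamma\in[\gamma_0,\infty]$. Let $\F_n$ be generated by all samples used up to the end of step $n$, and let $J_n\in\{0,1\}$ be $\F_n$-measurable. If $J_n=0$, let $\gamma_{n+1}=\gamma_n$. If $J_n=1$, let $\gamma_{n+1}=\min\{\Gamma,\gamma_ne^U\}$, where $U$ is the outcome of a search at $(\Theta_n,\gamma_n)$ with budget $(s,N)$. Then draw a fresh mini-batch $\xi_{n+1}$ and let
\[
\Theta_{n+1}=\Theta_n-\gamma_{n+1}\psi_{n+1}\bigl(G(\Theta_0,\xi_1),\dots,G(\Theta_n,\xi_{n+1})\bigr).
\]
Assume for all $n$ that
\begin{equation}\label{eq:trigger}
\min_{1\le i\le t}F(\Theta_{n+i},\xi_{n+i+1})>F(\Theta_n,\xi_{n+1})\quad\Longrightarrow\quad\max_{n\le m\le n+t+1}J_m=1 .
\end{equation}
\end{framework}

\begin{remark}
The method in \cite[Frameworks~2.1 and~2.3]{DJR}, with the grid of \cite[Remark~2.2]{DJR}, searches after $t$ steps without a new record of the mini-batch loss. It is thus the case of Framework~\ref{fw:fixed} with this trigger, independent test sets, and $\Gamma=\infty$. Periodic searches also satisfy \eqref{eq:trigger}.
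\end{remark}

\begin{framework}[Growing budgets]\label{fw:grow}
Let the optimizer be plain SGD, let $\rho>1$, and let $s_j,N_j,t_j\in\N$ be such that $s_j/\rho^j$, $N_j/\rho^j$, and $t_j/\rho^j$ have limits in $(0,\infty)$. Let $n_j=t_1+\dots+t_j$, $\Gamma_j\in(0,\infty]$, $\Theta_0\in\R^d$, and $\lambda_0>0$. In epoch $j\in\N$ carry out a search at $(\Theta_{n_{j-1}},\lambda_{j-1})$ with budget $(s_j,N_j)$ and outcome $U$, and let $\lambda_j=\min\{\Gamma_j,\lambda_{j-1}e^U\}$. Then, with fresh mini-batches, let
\[
\Theta_n=\Theta_{n-1}-\lambda_jG(\Theta_{n-1},\xi_n)\qquad\text{for }n_{j-1}<n\le n_j .
\]
Let $\beta=\frac12$ for independent test sets and $\beta=1$ for shared test sets.
\end{framework}

In Framework~\ref{fw:grow} the first $n$ steps need $O(n)$ evaluations of $\ell$ and $\nabla_\theta\ell$, searches included. The share spent on searches can be made arbitrarily small through the limits of $s_j/t_j$ and $N_j/t_j$.

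\section{Almost sure non-convergence for fixed budgets}\label{sec:as}

In this section and the next we work in Framework~\ref{fw:fixed} under the following assumption.
\begin{itemize}
\item[(A)] $\ell$ is real analytic on a neighbourhood of $\R^d\times Q$, and $X$ has a bounded density.
\end{itemize}
We call $Z_n=(\Theta_n,\gamma_n)$ the \emph{state}. For a stopping time $\sigma$ we write $\E_\sigma$ and $\P_\sigma$ for conditioning on $\F_\sigma$. Statements involving $\sigma$ are meant on $\{\sigma<\infty\}$.

\subsection{Searches at small learning rates}

Assumption (A) is used only through the following standard estimate.

\begin{lemma}[Small ball estimate]\label{lem:ball}
Let $g$ be real analytic on a neighbourhood of $\{\theta_*\}\times[0,1]^m$, and assume that $g(\theta_*,\cdot)$ is not constant on $[0,1]^m$. Then there are $r,C,\alpha>0$ such that for $|\theta-\theta_*|\le r$, $y\in\R$, and $\eps>0$ the set $\{x\in[0,1]^m\colon|g(\theta,x)-y|\le\eps\}$ has Lebesgue measure at most $C\eps^\alpha$.
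\end{lemma}

\begin{proof}
Fix $x_*\in[0,1]^m$. By the identity theorem there are a direction $v$ in the variable $x$ and an order $l\ge1$ with $\partial_v^lg(\theta_*,x_*)\ne0$. Hence $|\partial_v^lg|\ge c$ on a product of balls around $\theta_*$ and $x_*$. If a function $\varphi$ on an interval satisfies $|\varphi^{(l)}|\ge c$, then $\{|\varphi|\le\eps\}$ has measure at most $C_l(\eps/c)^{1/l}$; see \cite[Section~2]{CCW}. Apply this on the segments parallel to $v$, use Fubini's theorem, and cover the cube by finitely many balls.
\end{proof}

\begin{lemma}[Law of the outcome]\label{lem:law}
Let $\vartheta$ be noisy. There are $r,C>0$ and $\alpha\in(0,\frac12]$ such that the following holds for a search at $(\theta,\gamma)$ with $|\theta-\vartheta|\le r$ and $\gamma\le r$.
\begin{enumerate}
\item For independent test sets and any optimizer, $|\P(U=u_i)-\frac1k|\le C\gamma^\alpha$ for all $i$.
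\item For shared test sets, plain SGD, and $\nabla f(\vartheta)=0$, there is a probability vector $\nu$, independent of $(\theta,\gamma)$, with $\nu_k>0$ and
\begin{equation}\label{eq:law}
|\P(U=u_i)-\nu_i|\le C(|\theta-\vartheta|+\gamma)^\alpha\qquad\text{for all }i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Induction over the $s$ trial steps gives $|\Phi^i-\theta|\le C\gamma$, so $|L_i(\Phi^i)-L_i(\theta)|\le C\gamma$. Thus $I$ minimizes $L_i(\theta)$ unless two of the numbers $L_i(\theta)$ differ by at most $2C\gamma$. Conditioning on all test samples but one and applying Lemma~\ref{lem:ball} shows that this exception has probability $O(\gamma^\alpha)$. The $L_i(\theta)$ are independent, identically distributed, and atomless, so their minimizer is uniform.

(ii) Write $L$ for the common test loss. Let $S_i$ be the sum of $G(\vartheta,\xi)$ over the mini-batches of trial $i$, and let $\zeta_i=\langle\nabla L(\vartheta),S_i\rangle$. Taylor's formula gives, uniformly in the samples,
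\[
\gamma^{-1}\bigl(L(\Phi^i)-L(\theta)\bigr)=-e^{u_i}\zeta_i+O(|\theta-\vartheta|+\gamma).
\]
The $\zeta_i$ are centred, uncorrelated, and exchangeable. Their variance is a positive multiple of $\operatorname{tr}\bigl(\operatorname{Cov}(\nabla_\theta\ell(\vartheta,X))^2\bigr)>0$. Hence for $i\ne l$ the difference $e^{u_i}\zeta_i-e^{u_l}\zeta_l$ is a non-constant analytic function of the samples. Lemma~\ref{lem:ball} now gives \eqref{eq:law}, where $\nu$ is the law of the maximizer of $e^{u_i}\zeta_i$. This maximizer equals $k$ on $\{\zeta_k=\max_i\zeta_i>0\}$, an event of positive probability.
\end{proof}

In case (i), \eqref{eq:law} holds with $\nu_i=1/k$. In either case, if $\sum_i\nu_iu_i=0$, then $\nu_k>0$ and strict convexity show that, after decreasing $r$,
\begin{equation}\label{eq:centred}
\E[U^2]\ge c\qquad\text{and}\qquad\E[e^{\alpha U}]\ge1+c .
\end{equation}
We always take $re^{\bu}\le\Gamma$, so that the cap is inactive in these searches.

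\subsection{Non-convergence of general SGD methods}

We first check that convergence forces the learning rates to vanish. A submartingale argument then shows that they cannot.

\begin{lemma}[Vanishing learning rates]\label{lem:vanish}
Every noisy point is the centre of an open ball $B$ such that $\gamma_n\to0$ almost surely on the event that $\Theta_n$ converges to a point of $B$.
\end{lemma}

\begin{proof}
At a noisy point the law of $G$ has two distinct points in its support. By uniform continuity there are a ball $B$ and $\delta,p>0$ with $\P(|G(\theta,\xi)-z|\ge\delta)\ge p$ for all $\theta\in B$ and $z\in\R^d$. Fix $\eps>0$ and a bound $K$ for $|G|$ on $B$. Suppose that $\Theta_n\in B$, that $\gamma_{n+1}\ge\eps$, and that all earlier gradients have norm at most $K$. By \eqref{eq:opt}, conditionally on everything preceding $\xi_{n+1}$, we have $|\Theta_{n+1}-\Theta_n|\ge c\delta\eps$ with probability at least $p$. By the conditional Borel--Cantelli lemma, this situation almost surely arises only finitely often along a convergent trajectory. The gradients along such a trajectory are bounded, so it remains to let $K\to\infty$ and $\eps\to0$.
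\end{proof}

\begin{theorem}[Non-convergence for independent test sets]\label{thm:general}
For independent test sets and any optimizer,
\[
\P(\Theta_n\text{ converges to a noisy point})=0.
\]
\end{theorem}

\begin{proof}
Cover the noisy points by countably many open balls $B$ on which Lemma~\ref{lem:vanish} applies, and on which Lemma~\ref{lem:law}(i) and \eqref{eq:centred} hold for $\gamma\le r=r(B)$. For such searches $|\E[U]|\le C\gamma^\alpha$. Fix $B$ and $n_0$, and let $T$ be the first $n\ge n_0$ with $\Theta_n\notin B$ or $\gamma_n>r$. By \eqref{eq:centred}, for $K$ large the process
\[
\ln\gamma_{n\wedge T}+K\gamma_{n\wedge T}^\alpha,\qquad n\ge n_0,
\]
is a submartingale. It is bounded from above, so it almost surely has a finite limit. Thus $\P(T=\infty,\ \gamma_n\to0)=0$. Take the union over $B$ and $n_0$ and apply Lemma~\ref{lem:vanish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ann}]
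No residual $\mathcal N_\theta-y$ is constant on $Q$, since otherwise a shift of the output bias would represent $y$ exactly. As $Q$ is connected, the square of the residual is not constant either. The derivative of $\ell$ in the output bias is twice the residual. By Lemma~\ref{lem:ball} every $\theta$ is therefore noisy, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Elementary estimates near a critical point}

From here to the end of Section~\ref{sec:prob} the optimizer is plain SGD and $\vartheta$ is a noisy critical point of $f$. In the proofs and auxiliary statements we translate $\vartheta$ to $0$. Let $\cD(r,\eps)=\{(\theta,\gamma)\colon|\theta|\le r,\ \gamma\le\eps\}$. A step from $Z_n\in\cD(r,r)$ moves the iterate by at most $C\gamma_n$.

The vector $G(0,\xi)$ is centred and not constant, and $F(0,\xi)$ is atomless by Lemma~\ref{lem:ball}. For small $r$ there are therefore a unit vector $v$, a constant $c_0>0$, numbers $y_\pm$, and sets $E_\pm^{\rm lo},E_\pm^{\rm hi}$ of mini-batches, all of positive probability, such that for $|\theta|\le r$
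\begin{equation}\label{eq:sets}
\begin{gathered}
\pm\langle v,G(\theta,\cdot)\rangle\ge c_0e^{\bu}\quad\text{on }E_\pm^{\rm lo}\cup E_\pm^{\rm hi},\\
F(\theta,\cdot)<y_\pm\quad\text{on }E_\pm^{\rm lo},\qquad F(\theta,\cdot)>y_\pm\quad\text{on }E_\pm^{\rm hi}.
\end{gathered}
\end{equation}
A \emph{block} of sign $\pm$ is one mini-batch in $E_\pm^{\rm lo}$ followed by $t+1$ mini-batches in $E_\pm^{\rm hi}$. By \eqref{eq:trigger}, a block during which $|\Theta_n|\le r$ contains a search.

\begin{lemma}[Occupation and displacement estimates]\label{lem:basic}
For sufficiently small $r$ and every stopping time $\sigma$ the following holds.
\begin{enumerate}
\item Let $p\in[0,1]$ and let $T\ge\sigma$ be a stopping time with $|\Theta_n|\le r$ for $\sigma\le n<T$. Then
\[
\E_\sigma\Bigl[\sum_{\sigma\le n<T}\gamma_n^p\Bigr]\le C\gamma_\sigma^p+C\,\E_\sigma\Bigl[\sum_{\sigma\le n<T}J_n\gamma_n^p\Bigr].
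\]
\item Let $\sum_i\nu_iu_i=0$ and $\eps\le r$, and let $T$ be the first $n\ge\sigma$ with $Z_n\notin\cD(r,\eps)$. Then $\E_\sigma[\sum_{\sigma\le n<T}\gamma_n^\alpha]\le C\eps^\alpha$, with $C$ independent of $\eps$.
\item Assume that $\nu_i>0$ for some $i$ with $u_i<0$, and let $\kappa\in(0,1)$. There are $K\in\N$ and $\eps_\kappa,c_\kappa>0$ such that on $\{Z_\sigma\in\cD(r/2,\eps_\kappa)\}$, with $\P_\sigma$-probability at least $c_\kappa$,
\[
\gamma_\sigma\ge\gamma_{\sigma+1}\ge\dots\ge\gamma_{\sigma+K},\qquad\gamma_{\sigma+K}\le\kappa\gamma_\sigma,\qquad|\Theta_{\sigma+K}|\ge c_0\gamma_\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cut $[\sigma,T)$ after each $n$ with $J_n=1$. Each piece begins at a stopping time and has a constant learning rate. Any $t+2$ consecutive mini-batches form a block with a fixed positive probability, so each piece has conditional expected length at most $C$. The piece following a search at time $n$ has learning rate at most $e^{\bu}\gamma_n$.

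(ii) By \eqref{eq:centred} and optional stopping, $c\,\E_\sigma[\sum_{\sigma\le n<T}J_n\gamma_n^\alpha]\le(e^{\bu}\eps)^\alpha$. Now use (i).

(iii) Choose $l$ with $e^{lu_i}\le\kappa$ and let $K=l(t+2)$. Require that the next $K$ mini-batches form $l$ blocks, with the sign for which every step increases $|\langle v,\Theta_n\rangle|$. Require also that every search in this period returns $u_i$. The iterate then moves by at most $CK\gamma_\sigma$, so the state stays in $\cD(r,r)$ if $\eps_\kappa$ is small. By \eqref{eq:law} each requirement has conditional probability bounded from below. At least $l$ searches take place, and the first step alone increases $|\langle v,\Theta_n\rangle|$ by at least $c_0\gamma_\sigma$.
\end{proof}

\subsection{Non-convergence for shared test sets}

Sharing the test set does not suffice to restore convergence. The limit law $\nu$ need not be centred, so we distinguish three cases. In the centred case the drift depends on $\theta$ and need not be summable, and we let the learning rate climb through a sequence of scales.

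\begin{theorem}[Non-convergence for either kind of test sets]\label{thm:shared}
For plain SGD and a noisy critical point $\vartheta$ of $f$ we have $\P(\Theta_n\to\vartheta)=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:vanish} it suffices to find $r,\eps>0$ such that for every $n_0$ the event
\[
\cE=\{Z_n\to(0,0)\}\cap\{Z_n\in\cD(r,\eps)\text{ for all }n\ge n_0\}
\]
is null. By L\'evy's zero-one law this follows if, almost surely on $\cE$, we have $\P(\cE\mid\F_n)\le1-c$ for infinitely many $n$. Let $\bar\nu=\sum_i\nu_iu_i$.

\emph{Case $\bar\nu>0$.} For small $\eps=r$ the process $\ln\gamma_n$, stopped on leaving $\cD(r,r)$ after time $n_0$, is a submartingale that is bounded from above. It cannot tend to $-\infty$.

\emph{Case $\bar\nu<0$.} Choose $p\in(0,1)$ and $\eps=r$ so small that $\E[e^{pU}]\le1-c$ in $\cD(r,r)$. Let $T$ be the first exit from $\cD(r,r)$ after a stopping time $\sigma$. Optional stopping and Lemma~\ref{lem:basic}(i) give $\E_\sigma[\sum_{\sigma\le n<T}\gamma_n^p]\le C\gamma_\sigma^p$. Since $\sum\gamma_n\le(\sum\gamma_n^p)^{1/p}$, with $\P_\sigma$-probability at least $\frac12$ the iterate moves by at most $C_1\gamma_\sigma$ between $\sigma$ and $T$, for some constant $C_1$.

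Apply Lemma~\ref{lem:basic}(iii) at time $n$ with $\kappa\le c_0/(2C_1)$, and then the last estimate at time $n+K$. If $Z_n\in\cD(r/2,\eps_\kappa)$, then with conditional probability at least $c_\kappa/2$ either the state leaves $\cD(r,r)$ or $|\Theta_m|\ge c_0\gamma_n/2$ for all $m\ge n+K$. Hence $\P(\cE\mid\F_n)\le1-c_\kappa/2$ for all large $n$ on $\cE$.

\emph{Case $\bar\nu=0$.} Put $y_n=\ln(1/\gamma_n)$. We claim that there is $Y_*\ge\max\{12,\ln(1/r)\}$ with the following property. If $|\Theta_\sigma|^2\le\gamma_\sigma$ and $Y=y_\sigma\ge Y_*$, then with $\P_\sigma$-probability at least $1-3/Y$ the process reaches a state with $|\Theta_n|^2\le\gamma_n$ and $y_n<Y/2$.

Let $T$ be the first $n\ge\sigma$ with $y_n\notin[Y/2,Y^2]$ or $|\Theta_n|>e^{-Y/4}$. Searches before $T$ satisfy $|\E[U]|\le Ce^{-\alpha Y/4}$ by \eqref{eq:law}. For large $Y$, by \eqref{eq:centred}, each of them increases $y_n^2$ by at least $c$ in conditional mean. Their expected number is thus at most $CY^4$, and Lemma~\ref{lem:basic}(i) with $p=0$ gives $\E_\sigma[T-\sigma]\le CY^4$. Consequently, for large $Y$,
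\[
\E_\sigma[y_T]\le Y+CY^4e^{-\alpha Y/4}\le2Y,\qquad\E_\sigma[|\Theta_T|]\le CY^4e^{-Y/2}.
\]
Markov's inequality yields $\P_\sigma(y_T>Y^2)\le2/Y$ and $\P_\sigma(|\Theta_T|>e^{-Y/4})\le1/Y$. Outside these two events $y_T<Y/2$ and $|\Theta_T|^2\le e^{-Y/2}<\gamma_T$. This proves the claim.

Apply the claim repeatedly until $y_n<Y_*$. Each success at least halves $Y$, so the failure probabilities sum to at most $6/Y_*\le\frac12$. With $\eps=e^{-Y_*}$ we obtain $\P(\cE\mid\F_n)\le\frac12$ whenever $n\ge n_0$ and $|\Theta_n|^2\le\gamma_n$.

It remains to find infinitely many such $n$ on $\cE$. If $\sqrt{\gamma_n}<|\Theta_n|$ for all large $n$, then for these $n$ we have $\Theta_n\ne0$ and $|\Theta_{n+1}|\ge(1-C\sqrt{\gamma_n})|\Theta_n|$. But Lemma~\ref{lem:basic}(ii) and $\alpha\le\frac12$ give $\sum_n\sqrt{\gamma_n}<\infty$ almost surely on $\cE$. This contradicts $\Theta_n\to0$.
\end{proof}

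\section{Non-convergence in probability for fixed budgets}\label{sec:prob}

The returns of the learning rate to large values may be rare, so Theorem~\ref{thm:general} leaves room for convergence in probability. In this section we exclude it. The test sets are independent throughout.

\subsection{Excursions to small learning rates}

Fix $r$ as in Lemma~\ref{lem:basic}. Given $\eps\le r$ and a stopping time $\sigma$ with $Z_\sigma\in\cD(r,\eps)$, let $T$ be the first $n\ge\sigma$ with $Z_n\notin\cD(r,\eps)$. Define the \emph{depth}
\[
y_n=\ln(\eps/\gamma_n)+\bu+1,
\]
which is at least $1$ for $\sigma\le n\le T$. The next lemma says that an excursion from bounded depth lasts $m$ steps with probability $O(m^{-1/2})$. With probability of the same order it lasts that long while the iterate hardly moves.

\begin{lemma}[Length of excursions and freezing]\label{lem:exc}
There are $\eps_0,c,C,C_1>0$ such that the following holds for all $\eps\le\eps_0$ and $m\in\N$.
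\begin{enumerate}
\item $\E_\sigma[\min\{T-\sigma,m\}]\le Cy_\sigma\sqrt m$. In particular $T<\infty$ almost surely.
\item $\E_\sigma[y_{\sigma'}\sum_{\sigma\le n<\sigma'}\gamma_n]\le C\eps$ for every stopping time $\sigma'$ with $\sigma\le\sigma'\le T$.
\item If $Z_\sigma\in\cD(r/2,e^{-2}\eps_0)$, then with $\P_\sigma$-probability at least $c/\sqrt m$ we have $\gamma_n\le e^2\gamma_\sigma$ and $|\Theta_n-\Theta_\sigma|\le C_1\gamma_\sigma$ for all $n\in[\sigma,\sigma+m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A search at time $n<T$ changes $y_n$ by $-U$, and $|\E[U]|\le C\gamma_n^\alpha$. By Lemma~\ref{lem:basic}(ii), the absolute drifts from any time until $T$ have conditional expected sum at most $C\eps^\alpha\le\frac12$. Optional stopping and Fatou's lemma give, for stopping times $\sigma\le\sigma'\le\sigma''\le T$ with $\sigma''$ finite,
\begin{equation}\label{eq:depth}
\E_{\sigma'}[y_{\sigma''}]\le y_{\sigma'}+\tfrac12 .
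\end{equation}
If the depth is bounded up to time $\sigma''$, then also $\E_{\sigma'}[y_{\sigma''}]\ge y_{\sigma'}-\frac12$.

(i) For $D>y_\sigma$ let $T_D$ be the minimum of $T$ and the first $n\ge\sigma$ with $y_n\ge D$. Since $y_n\gamma_n^\alpha\le C\eps^\alpha$ before $T$, every search increases $y_n^2$ by at least $c$ in conditional mean if $\eps_0$ is small. Up to time $T_D$ we have $y_n^2\le(D+\bu)y_n$. By \eqref{eq:depth} the expected number of searches before $T_D$ is therefore at most $CDy_\sigma$, and Lemma~\ref{lem:basic}(i) gives $\E_\sigma[T_D-\sigma]\le CDy_\sigma$. Moreover, $\P_\sigma(T_D<T)\le2y_\sigma/D$ by \eqref{eq:depth}. Take $D=\sqrt m$ if $\sqrt m>y_\sigma$. Otherwise the assertion is trivial.

(ii) Apply \eqref{eq:depth} to each summand. As $\gamma_n(y_n+\frac12)\le C\eps^{1-\alpha}\gamma_n^\alpha$ before $T$, the bound follows from Lemma~\ref{lem:basic}(ii).

(iii) Condition on $\F_\sigma$ and take $\eps=e^2\gamma_\sigma$, so that $y_\sigma=\bu+3$. Let $D=K\sqrt m$ with a large constant $K$, and let $S=\sum_{\sigma\le n<T_D}\gamma_n$. By (ii) there is $C_2$ with $\E_\sigma[y_{T_D};\,S>C_2\eps]\le\frac12$. On $\{S\le C_2\eps\}$ the iterate moves by at most $C\eps\le r/4$ until $T_D$. On this event either $D\le y_{T_D}\le D+\bu$, or $\gamma_{T_D}>\eps$ and hence $y_{T_D}<\bu+1$. Thus
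\[
\bu+\tfrac52\le\E_\sigma[y_{T_D}]\le\tfrac12+(\bu+1)+(D+\bu)\,\P_\sigma(S\le C_2\eps,\ y_{T_D}\ge D),
\]
and the last event has probability at least $1/(D+\bu)$.

Continue from time $T_D$ on this event. By \eqref{eq:centred}, $y_n+C\gamma_n^\alpha$ stopped at $T$ is a submartingale with bounded increments for a suitable $C$, and it is within $\frac12$ of $y_n$ if $\eps_0$ is small. By Doob's inequality for its martingale part, the depth falls below $D/2$ by time $T\wedge(T_D+m)$ with probability at most $Cm/(D-1)^2\le\frac12$. If it does not, the iterate moves by at most $Cm\eps e^{-D/2}\le C\eps\le r/4$ in this period, and so $T>T_D+m$.
\end{proof}

\subsection{Time spent away from the critical point}

We compare the time that the excursions spend close to $\vartheta$ with the time that they spend frozen away from it. Both have tails of order $m^{-1/2}$, so the first cannot dominate the second.

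\begin{theorem}[Non-convergence in probability]\label{thm:prob}
Consider plain SGD with independent test sets, let $\vartheta$ be a noisy critical point of $f$, and assume that $|\nabla_\theta\ell(\theta,x)|\le C(1+|\theta|)$ on $\R^d\times Q$. Then there is $\delta>0$ such that
\[
\liminf_{n\to\infty}\frac1n\sum_{m=1}^n\P(|\Theta_m-\vartheta|\ge\delta)>0 .
\]
\end{theorem}

\begin{proof}
With $C_1$ from Lemma~\ref{lem:exc}, let $\kappa=\min\{e^{-2},c_0e^{-\bu}/(2C_1)\}$, and let $K$ be given by Lemma~\ref{lem:basic}(iii). Then choose $\eps<\min\{\gamma_0,\eps_0,\eps_\kappa\}$ sufficiently small and put $\delta=c_0e^{-\bu}\eps/2\le r/16$.

Let $T_0=0$. Recursively, let $\sigma_i$ be the first time after $T_{i-1}$ with $Z_n\in\cD(r/4,\eps)$, and let $T_i$ be the next exit from $\cD(r,\eps)$. Let $V_i$ count the times $n\in[\sigma_i,T_i)$ with $|\Theta_n|<\delta$, and let $W_i$ count the other times in this interval. Both are zero if $\sigma_i=\infty$. We claim that for all $m\in\N$, on $\{\sigma_i<\infty\}$,
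\begin{equation}\label{eq:VW}
\E_{\sigma_i}[\min\{V_i,m\}]\le C\sqrt m,\qquad\P_{\sigma_i}(W_i\ge m)\ge c/\sqrt m .
\end{equation}

Write $\sigma=\sigma_i$. As $Z_{\sigma-1}\notin\cD(r/4,\eps)$, one of two things happens. Either $\gamma_{\sigma-1}>\eps$, and then $\gamma_\sigma>e^{-\bu}\eps$. Or $\gamma_{\sigma-1}\le\eps$ and $|\Theta_{\sigma-1}|>r/4$, and then the growth assumption gives $|\Theta_\sigma|\ge r/8$.

In the first case $y_\sigma\le2\bu+1$, and Lemma~\ref{lem:exc}(i) gives the first bound in \eqref{eq:VW}. In the second case let $\sigma'$ be the minimum of $T_i$ and the first $n\ge\sigma$ with $|\Theta_n|<\delta$. On $\{\sigma'<T_i\}$ the iterate has travelled at least $r/16$, so $\sum_{\sigma\le n<\sigma'}\gamma_n\ge c$. Lemma~\ref{lem:exc}(ii) gives $\E_\sigma[y_{\sigma'};\,\sigma'<T_i]\le C$, and Lemma~\ref{lem:exc}(i) at time $\sigma'$ again gives the first bound.

On the event of Lemma~\ref{lem:basic}(iii) the iterate moves by at most $CK\eps$. In both cases we then have $2\delta\le|\Theta_{\sigma+K}|\le r/2$ and $\gamma_{\sigma+K}\le\kappa\eps$. On the event of Lemma~\ref{lem:exc}(iii) at time $\sigma+K$, the next $m$ states remain in $\cD(r,\eps)$ and the iterate moves by at most $C_1\kappa\eps\le\delta$. This proves the second bound in \eqref{eq:VW}.

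Let $l=\lceil\sqrt m\rceil$ and $M\in\N$. By \eqref{eq:VW},
\[
\P\bigl(\sigma_l<\infty,\ \max_{i\le l}W_i<m\bigr)\le e^{-c},\qquad
\P\Bigl(\sum_{i\le l}V_i>Mm\Bigr)\le\frac{Cl\sqrt{Mm}}{Mm}\le\frac{2C}{\sqrt M}.
\]
Fix $M$ so large that the sum of these two bounds is less than one. Call a time $n$ \emph{quiet} if $|\Theta_n|<\delta$ and $\gamma_n\le\eps$. Every quiet time is counted by some $V_i$. Outside the two events above, at least $m$ of the times $n<(M+1)m$ are not quiet. Indeed, if $T_l\ge(M+1)m$, then at most $Mm$ of them are quiet, and otherwise some $W_i$ with $i\le l$ counts $m$ of them. Hence
\[
\sum_{n<(M+1)m}\bigl(\P(|\Theta_n|\ge\delta)+\P(|\Theta_n|<\delta,\ \gamma_n>\eps)\bigr)\ge cm\qquad\text{for all }m.
\]
Finally, if $|\Theta_n|<\delta$, $\gamma_n>\eps$, and $\xi_{n+1}\in E_+^{\rm lo}$, then by \eqref{eq:sets} the next step has length at least $c_0\eps\ge2\delta$. So $\P(|\Theta_n|<\delta,\ \gamma_n>\eps)\le C\,\P(|\Theta_{n+1}|\ge\delta)$, which finishes the proof.
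\end{proof}

\section{Analysis of a single search with a large budget}\label{sec:one}

From now on we work in Framework~\ref{fw:grow} and no longer assume (A). Until Subsection~\ref{sec:local} we assume instead:
\begin{itemize}
\item[(C)] $\nabla_\theta^2\ell$ is bounded, and \eqref{eq:coercive} holds at a noisy point $\vartheta$.
\end{itemize}
We again translate $\vartheta$ to $0$. Then $\nabla f(0)=0$, the eigenvalues of $H=\nabla^2f(0)$ are at least $\mu$, the matrix $\Sigma=\operatorname{Cov}(G(0,\xi))$ is not zero, and $c|\theta|^2\le f(\theta)-f(0)\le C|\theta|^2$. The aim of this section is Proposition~\ref{prop:search}, which bounds $\E[U]$ in four asymptotic regimes.

\subsection{Selection among Gaussian candidates}

Let $g,g_1,\dots,g_k$ be independent standard normal variables. The hazard rate of $|g|$ is
\[
\mathfrak h(x)=\Bigl(\int_0^\infty e^{-xy-y^2/2}\,\mathrm dy\Bigr)^{-1},
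\]
which is increasing in $x$. For $w>0$ the hazard rate of $w|g|$ is $w^{-1}\mathfrak h(x/w)$.

We use the S-inequality \cite{LO} in the following form. Let $Z$ be a standard Gaussian vector in $\R^d$, let $K\subseteq\R^d$ be closed, convex, and symmetric, and let $z>0$ satisfy $\P(Z\in K)=\P(|g|\le z)$. Then $\P(Z\in wK)\ge\P(|g|\le wz)$ for all $w\ge1$. We deduce that selection is least effective in dimension one.

\begin{lemma}[Dimension-free downward drift]\label{lem:down}
Let $W_1,\dots,W_k$ be independent copies of a centred Gaussian vector in $\R^d$ that is not almost surely zero, and let $I$ minimize $e^{u_i}|W_i|^2$. Then $\E[u_I]\le-\ln\rho_*$.
\end{lemma}

\begin{proof}
Let $w_i=e^{u_i/2}$. The distribution function of $|W_1|$ is continuous and strictly increasing on $[0,\infty)$. Define the increasing function $\varphi$ by $\P(|W_1|\le\varphi(z))=\P(|g|\le z)$. The S-inequality says that $\varphi(wz)\le w\varphi(z)$ for $w\ge1$. We may assume that $|W_i|=\varphi(|g_i|)$. Let $I'$ minimize $w_i|g_i|$. For $l>I'$ we have almost surely
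\[
\frac{\varphi(|g_{I'}|)}{\varphi(|g_l|)}\le\max\Bigl\{1,\frac{|g_{I'}|}{|g_l|}\Bigr\}<\frac{w_l}{w_{I'}} .
\]
Hence $I\le I'$. Furthermore,
\[
w_i\,\P(I'=i)=\int_0^\infty\mathfrak h(x/w_i)\prod_{l=1}^k\P(w_l|g|>x)\,\mathrm dx
\]
decreases in $i$, while $u_i$ increases. Chebyshev's sum inequality with weights $w_i^{-1}$ gives $\E[u_{I'}]\le\sum_iu_iw_i^{-1}/\sum_iw_i^{-1}=-\ln\rho_*$.
\end{proof}

\begin{lemma}[Linear scores]\label{lem:up}
If $I$ maximizes $e^{u_i}g_i$, then $\E[u_I]\ge0$.
\end{lemma}

\begin{proof}
As the grid is symmetric, it suffices to show $\P(I=i)\ge\P(I=l)$ for $i>l$. Let $A=e^{u_i}g_i$ and $B=e^{u_l}g_l$. After conditioning on the largest of the other scores, we need
\[
\Delta(x)=\P(A>\max\{B,x\})-\P(B>\max\{A,x\})\ge0\qquad\text{for all }x\in[-\infty,\infty).
\]
For $x\ge0$, exchanging $g_i$ and $g_l$ maps the second event into the first. For $x<0$ we use $\P(A>B)=\frac12$ and obtain
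\[
\Delta(x)=\P(A<B\le x)-\P(B<A\le x)=\frac14\int_{|x|}^\infty(\mathfrak h_B-\mathfrak h_A)(y)\,\P(|A|>y)\,\P(|B|>y)\,\mathrm dy ,
\]
where $\mathfrak h_A\le\mathfrak h_B$ are the hazard rates of $|A|$ and $|B|$.
\end{proof}

\subsection{Estimates for SGD with constant learning rate}

The following estimates are standard, and we include their short proofs. Let $\Phi_0=\theta$ and $\Phi_m=\Phi_{m-1}-\lambda G(\Phi_{m-1},\xi_m)$. Let $\phi$ solve $\phi'=-\nabla f(\phi)$ with $\phi(0)=\theta$. By (C), for $x\ge0$,
\begin{equation}\label{eq:flow}
e^{-Cx}|\theta|\le|\phi(x)|\le|\theta|,\qquad|\phi(x)-\theta|\le Cx|\theta| .
\end{equation}

\begin{lemma}[Constant learning rates]\label{lem:sgd}
There is $\lambda_*>0$ such that the following holds for $\lambda\le\lambda_*$.
\begin{enumerate}
\item $\E[|\Phi_m|^2]\le e^{-\mu\lambda m}|\theta|^2+C\lambda\min\{1,\lambda m\}$.
\item If $\lambda m\le K$, then $\E[|\Phi_m-\phi(\lambda m)|^2]\le C_K\lambda^2m(1+|\theta|^2)$.
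\item If $x>0$ and $|\theta|^2+x\le1$, then $\P(\max_{i\le m}|\Phi_i|^2\ge|\theta|^2+x)\le(1+Cm)e^{-cx/\lambda}$.
\item Let $\lambda\to0$ and $\lambda m\to T\in(0,\infty]$ along a sequence. Let $\Phi_0$ be possibly random, independent of the mini-batches, with $\E[|\Phi_0|^2]=O(\lambda)$. Then $\lambda^{-1/2}(\Phi_m-(1-\lambda H)^m\Phi_0)$ converges in law to a centred Gaussian vector with covariance $\int_0^Te^{-xH}\Sigma e^{-xH}\,\mathrm dx\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:coercive} and $|G(\theta,\xi)|\le C(1+|\theta|)$ we have $\E[|\Phi_m|^2]\le(1-\mu\lambda)\E[|\Phi_{m-1}|^2]+C\lambda^2$ for small $\lambda$. Iterate this.

(ii) By (i), the martingale $\lambda\sum_{i<m}(G(\Phi_i,\xi_{i+1})-\nabla f(\Phi_i))$ has $L^2$-norm at most $C\lambda\sqrt m(1+|\theta|)$. The local errors of the Euler scheme along $\phi$ sum to at most $Cm\lambda^2|\theta|\le C_K\lambda\sqrt m|\theta|$. Apply the discrete Gronwall inequality in $L^2$.

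(iii) Let $W_i=\exp(c|\Phi_i|^2/\lambda)$. While $|\Phi_i|\le1$, the centred variable $\langle\Phi_i,G(\Phi_i,\xi_{i+1})-\nabla f(\Phi_i)\rangle$ is bounded by $C|\Phi_i|$. For small $c$, Hoeffding's lemma then gives
\[
\E[W_{i+1}\mid\Phi_i]\le W_i\exp(-c\mu|\Phi_i|^2+C\lambda)\le W_i+C .
\]
For the last step note that the exponent is positive only if $|\Phi_i|^2\le C\lambda$, and then $W_i\le C$. Stop when $|\Phi_i|^2$ first reaches $|\theta|^2+x$ and use Markov's inequality.

(iv) Let $\Psi_0=\Phi_0$ and $\Psi_m=(1-\lambda H)\Psi_{m-1}-\lambda G(0,\xi_m)$. By (i), $\E[|\Phi_i|^2]=O(\lambda)$ uniformly in $i$. For each $\delta>0$ we have $|\nabla f(z)-Hz|\le\delta|z|+C_\delta|z|^2$, so $\E[|\nabla f(\Phi_i)-H\Phi_i|]=o(\sqrt\lambda)$ uniformly in $i$. The martingale differences $G(\Phi_i,\xi_{i+1})-\nabla f(\Phi_i)-G(0,\xi_{i+1})$ have second moments $O(\lambda)$. Both errors enter $\Phi_m-\Psi_m$ with weights $\lambda(1-\lambda H)^{m-1-i}$, of norm at most $\lambda(1-\mu\lambda)^{m-1-i}$. Hence $\E[|\Phi_m-\Psi_m|]=o(\sqrt\lambda)$. The assertion for $\Psi_m$ is Lindeberg's central limit theorem.
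\end{proof}

\subsection{Drift of the learning rate}

A \emph{state} is now a triple $(j,\theta,\gamma)$, consisting of the number of an epoch and the point at which its search is carried out. We abbreviate
\begin{equation}\label{eq:scales}
b=\rho^j,\qquad a=\gamma b,\qquad\tau=b^{-\beta}.
\end{equation}
Thus $b$ is the order of the budget, $a$ is the order of the gradient flow time covered by one run, and $\tau$ is the order claimed in \eqref{eq:orders}. Note that $\gamma/\tau\le a$.

\begin{prop}[Outcome of one search]\label{prop:search}
Along any sequence of states with $j\to\infty$ the following holds.
\begin{enumerate}
\item If $\gamma\to0$, $\gamma/\tau\to\infty$, and $|\theta|^2\le\gamma a^4$, then $\limsup\E[U]\le-\ln\rho_*$.
\item If $a$ is bounded and $b|\theta|^2\to\infty$, then $\liminf\E[U]\ge0$.
\item If $\beta=\frac12$ and $\E[|\Phi^i|^2]=o(\tau)$ for all $i$, then $\E[U]\to0$.
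\item If $\beta=1$, $a\to0$, and $b|\theta|^2\to0$, then $\liminf\E[U]\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}
For random points $z,z'$ that are independent of the test sets, a conditional variance bound gives
\begin{equation}\label{eq:test}
L_i(z)-L_i(z')=f(z)-f(z')+O_{\P}\bigl(b^{-1/2}(1+|z|+|z'|)|z-z'|\bigr).
\end{equation}
In (i), (iii), and (iv) we show that the rescaled scores converge in law to a vector without ties. The law of $I$ then converges to that of its minimizer.

(i) Here $a\to\infty$. By Lemma~\ref{lem:sgd}(i), halfway through a trial run the second moment is at most $e^{-ca}\gamma a^4+C\gamma=O(\gamma)$. Lemma~\ref{lem:sgd}(iv), applied to the second half, shows that the vectors $(\gamma e^{u_i})^{-1/2}\Phi^i$ converge jointly in law to independent copies $W_i$ of a non-zero centred Gaussian vector. By \eqref{eq:test},
\[
\gamma^{-1}\bigl(L_i(\Phi^i)-L_i(0)\bigr)=\gamma^{-1}\bigl(f(\Phi^i)-f(0)\bigr)+O_{\P}(a^{-1/2}),
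\]
and these variables converge jointly in law to $\frac12e^{u_i}|H^{1/2}W_i|^2$. The numbers $L_i(0)$ coincide if $\beta=1$. They differ by $O_{\P}(\tau)=o_{\P}(\gamma)$ if $\beta=\frac12$. Apply Lemma~\ref{lem:down}.

(ii) Let $x_i=\gamma e^{u_i}s_j$. Lemma~\ref{lem:sgd}(ii) gives
\[
\Phi^i-\phi(x_i)=O_{\P}\bigl(ab^{-1/2}(1+|\theta|)\bigr)=o_{\P}(a|\theta|).
\]
Together with \eqref{eq:flow} and \eqref{eq:test} this yields
\[
\Delta_i:=L_i(\Phi^i)-L_i(\theta)=f(\phi(x_i))-f(\theta)+o_{\P}(a|\theta|^2).
\]
By \eqref{eq:coercive} and \eqref{eq:flow}, $f(\phi(x_i))-f(\phi(x_{i+1}))=\int_{x_i}^{x_{i+1}}|\nabla f(\phi(x))|^2\,\mathrm dx\ge ca|\theta|^2$. So $\Delta_1>\dots>\Delta_k$ with probability tending to one. On this event $I$ is at least the largest minimizer $I'$ of $i\mapsto L_i(\theta)$. The $L_i(\theta)$ are exchangeable, and hence $\E[u_{I'}]\ge0$.

(iii) By \eqref{eq:test}, $L_i(\Phi^i)=L_i(0)+o_{\P}(b^{-1/2})$. Since $0$ is noisy, the variables $\sqrt b(L_i(0)-f(0))$ converge in law to independent, identically distributed, non-degenerate normal variables.

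(iv) Write $L$ for the common test loss and $S_i$ for the sum of $G(0,\xi)$ over the mini-batches of trial $i$. By Lemma~\ref{lem:sgd}(i), all iterates of the trial runs have second moment at most $|\theta|^2+Ca^2/b=o(1/b)$. Therefore
\[
\Phi^i-\theta=-\gamma e^{u_i}\bigl(S_i+o_{\P}(\sqrt b)\bigr),\qquad\nabla L(\theta)=\nabla L(0)+o(b^{-1/2}),\qquad|\Phi^i-\theta|^2=O_{\P}(\gamma a).
\]
Taylor's formula gives $\gamma^{-1}(L(\Phi^i)-L(\theta))=-e^{u_i}\langle\nabla L(0),S_i\rangle+o_{\P}(1)$. Up to a common positive factor these scores converge in law to $-e^{u_i}\langle W_0,W_i\rangle$, where $W_0,\dots,W_k$ are independent centred Gaussian vectors with covariance $\Sigma$. Given $W_0$, the inner products are independent centred normal variables with common variance $\langle W_0,\Sigma W_0\rangle$, which is almost surely positive. Apply Lemma~\ref{lem:up}.
\end{proof}

\section{Convergence analysis for growing budgets}\label{sec:conv}

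In this section we assume $\rho^\beta<\rho_*$ and define $\delta_*>0$ by $2\delta_*=\ln\rho_*-\beta\ln\rho$. Proposition~\ref{prop:search}(i) implies that there is $K_*$ such that
\begin{equation}\label{eq:uniform}
\E[U]\le-\beta\ln\rho-\delta_*\qquad\text{if }j\ge K_*,\quad K_*\tau\le\gamma\le1/K_*,\quad|\theta|^2\le\gamma a^4 .
\end{equation}
Indeed, counterexamples for $K_*=1,2,\dots$ would form a sequence contradicting that item. Let $\Gamma_*=\min\{1/K_*,e^{-\bu}\lambda_*\}$. We call the caps \emph{admissible} if they are finite, $\Gamma_{j+1}/\Gamma_j\to1$, and $\limsup_j\Gamma_j<\Gamma_*$. The caps $\Gamma_j=1/j$ are admissible for every problem. So is a constant cap below $\Gamma_*$.

\subsection{A Lyapunov function for the error and the learning rate}

We measure the distance of a state from the scale $\tau$ by
\[
R=A+D,\qquad A=\frac\gamma\tau,\qquad D=\frac{\sqrt{\tau(|\theta|^2+\tau)}}{\gamma}.
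\]
Since $D\ge1/A$ and $R^2\ge AD$, we have
\begin{equation}\label{eq:control}
\tau/R\le\gamma\le\tau R,\qquad|\theta|^2\le\tau R^4 .
\end{equation}
Let $R_j$ be the value of $R$ at $(j,\Theta_{n_{j-1}},\lambda_{j-1})$.

If $A$ dominates, the search lowers $\gamma$ faster than $\tau$ decreases. If $D$ dominates, then either the epoch removes most of the error, or the search has no downward drift and $D$ shrinks because $\tau$ does. This leaves one regime: shared test sets, $a$ small, and $b|\theta|^2$ of order one. There the iterate is nearly frozen, so $b|\theta|^2$ grows by the factor $\rho$ per epoch and the regime is left after boundedly many epochs. A bounded correction factor accounts for this.

\begin{prop}[Stability]\label{prop:stable}
For admissible caps there are $p\in(0,1)$ and $C$, independent of $\Theta_0$ and $\lambda_0$, such that $\limsup_{j\to\infty}\E[R_j^p]\le C$.
\end{prop}

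\begin{proof}
\emph{Step 1: one epoch.} Consider a state with $j$ large and $\gamma\le\Gamma_{j-1}$. We mark quantities at the start of the next epoch by a prime. Admissibility gives $\Gamma_j/\tau\to\infty$ and $e^{-\bu}\gamma\le\gamma'\le e^U\gamma\le\lambda_*$. By Lemma~\ref{lem:sgd}(i), $\E[|\theta'|^2\mid U]\le e^{-ca}|\theta|^2+C\gamma$. Since $\tau'=\rho^{-\beta}\tau$ and $\tau/\gamma\le R$, we obtain
\begin{equation}\label{eq:step}
A'\le\rho^\beta e^UA,\qquad
\E[D'^2\mid U]^{1/2}\le\rho^{-\beta/2}\,\frac{\gamma}{\gamma'}\,\Bigl(\frac{e^{-ca}|\theta|^2+\tau}{|\theta|^2+\tau}\Bigr)^{1/2}D+C\sqrt R .
\end{equation}
As $R\ge2$, the ratio $R'/R$ is bounded in $L^2$ conditionally on $U$.

\emph{Step 2: the correction factor.} For $\beta=\frac12$ let $h\equiv1$. For $\beta=1$, items (ii) and (iv) of Proposition~\ref{prop:search} yield, by the argument used for \eqref{eq:uniform}, a number $M>2$ such that
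\begin{equation}\label{eq:zone}
\E[U]\ge-\tfrac14\ln\rho\qquad\text{if }j\ge M,\quad a\le1/M,\quad b|\theta|^2\notin(2/M,M/2).
\end{equation}
In this case let
\[
h(z)=\Bigl(\frac{\rho M}{\min\{\max\{z,1/M\},\rho M\}}\Bigr)^{\bu/\ln\rho}.
\]
This function is continuous, bounded, and non-increasing. It equals $1$ on $[\rho M,\infty)$, and $h(\rho z)=e^{-\bu}h(z)$ for $z\in[1/M,M]$. For both values of $\beta$ define
\[
V=R\,h(b|\theta|^2+a),\qquad Y_i=\max\Bigl\{\frac{\E[V'\mid U=u_i]}{V},\ \rho^{-1}e^{-2\bu}\Bigr\},\qquad\Lambda=\sum_{i=1}^k\P(U=u_i)\ln Y_i .
\]
Here $\E[\,\cdot\mid U=u_i]$ refers to an epoch with learning rate $\min\{\Gamma_j,\gamma e^{u_i}\}$. By Step~1, $|\ln Y_i|\le C$.

\emph{Step 3: there is $K$ such that $\Lambda\le-1/K$ whenever $j\ge K$ and $R\ge K$.} Otherwise there is a sequence of states with $j\to\infty$, $R\to\infty$, and $\liminf\Lambda\ge0$. Pass to a subsequence along which $a$, $D/A$, $|\theta|^2/\tau$, and $b|\theta|^2$ converge in $[0,\infty]$. Write $h'=h(b'|\theta'|^2+a')$. We show in each of the following cases that $\limsup\Lambda<0$.

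\emph{Case 1: $D/A$ is bounded.} Then $A\to\infty$ and $a\ge A$, so eventually $h'=1$. From $D\le CA$ we get $|\theta|^2\le C\gamma A^3\le\gamma a^4$ eventually. By \eqref{eq:step},
\[
\E[D'\mid U]\le C\bigl(e^{-ca/2}D+1/A+\sqrt R\bigr)=o(R).
\]
Hence $\limsup Y_i\le\rho^\beta e^{u_i}$, and \eqref{eq:uniform} gives $\limsup\Lambda\le-\delta_*$.

\emph{Case 2: $D/A$, $a$, and $|\theta|^2/\tau$ all tend to infinity.} By \eqref{eq:step}, $\E[R'\mid U]=o(R)$. So eventually $\Lambda=-\ln\rho-2\bu$.

\emph{Case 3: $D/A\to\infty$, and $a$ or $|\theta|^2/\tau$ is bounded.} If $a$ is bounded, so is $A$. If $|\theta|^2/\tau$ is bounded, then $D\le C/A$ and hence $A\to0$. Either way $\gamma=O(\tau)$, so the cap is eventually inactive, and \eqref{eq:step} gives
\begin{equation}\label{eq:case3}
\limsup\frac{\E[R'\mid U=u_i]}{R}\le\rho^{-\beta/2}e^{-u_i}.
\end{equation}
Since $R'/R$ is uniformly integrable, in $Y_i$ we may replace the bounded factor $h'$ by its limit in probability. There are three subcases.

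(a) Suppose that $a$ is bounded and $b|\theta|^2\to\infty$. By Lemma~\ref{lem:sgd}(ii) and \eqref{eq:flow}, $|\theta'|\ge c|\theta|$ with probability tending to one, so $h'\to1$ in probability. Proposition~\ref{prop:search}(ii) and \eqref{eq:case3} give $\limsup\Lambda\le-\frac\beta2\ln\rho$.

(b) Suppose that $\beta=\frac12$ and (a) fails. If $a\to\infty$, then $|\theta|^2=O(\tau)$ and $\gamma=o(\tau)$. If $a$ is bounded, then $|\theta|^2+\gamma=O(1/b)=o(\tau)$. In both situations Lemma~\ref{lem:sgd}(i) gives $\E[|\Phi^i|^2]=o(\tau)$. Proposition~\ref{prop:search}(iii) and \eqref{eq:case3} give $\limsup\Lambda\le-\frac14\ln\rho$.

(c) Suppose that $\beta=1$ and (a) fails. Then $a=A$ is bounded, so $b|\theta|^2$ has a finite limit $z$, and therefore $a\to0$. By Lemma~\ref{lem:sgd}(ii) and \eqref{eq:flow}, $b|\theta'-\theta|^2\to0$ in probability, so $h'\to h(\rho z)$ in probability. If $z\in[1/M,M]$, then $\limsup Y_i\le\rho^{-1/2}e^{-u_i-\bu}\le\rho^{-1/2}$ for all $i$. Otherwise $h(\rho z)\le h(z)$, \eqref{eq:zone}, and \eqref{eq:case3} give $\limsup\Lambda\le-\frac14\ln\rho$.

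\emph{Step 4: moments.} Let $j\ge K$. If $R\ge K$, then Jensen's inequality and $|\ln Y_i|\le C$ give for small $p$
\[
\E[V'^p]\le V^p\sum_i\P(U=u_i)Y_i^p\le V^p(1+p\Lambda+Cp^2)\le\Bigl(1-\frac p{2K}\Bigr)V^p .
\]
If $R<K$, then $\E[V'^p]\le C$ by Step~1. Along the process we thus have $\E[V_{j+1}^p]\le(1-\frac p{2K})\E[V_j^p]+C$ for all large $j$. Each $V_j$ is a bounded random variable and $R_j\le V_j$, so the assertion follows.
\end{proof}

\subsection{Exact convergence orders}

We can now prove the main positive result. It contains item (ii) of Theorem~\ref{thm:intro}.

\begin{theorem}[SGD with learning rate search and growing budgets]\label{thm:main}
Consider Framework~\ref{fw:grow}, and assume (C), $\rho^\beta<\rho_*$, and that the caps are admissible. Then there are $p,C>0$, independent of $\Theta_0$ and $\lambda_0$, such that
\begin{enumerate}
\item $\limsup_{n\to\infty}\P(n^\beta|\Theta_n-\vartheta|^2>x)\le Cx^{-p}$ for all $x>0$,
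\item $\lim_{x\to0}\limsup_{n\to\infty}\P(n^\beta|\Theta_n-\vartheta|^2<x)=0$, and
\item almost surely $|\Theta_n-\vartheta|^2\le n^{-\beta}(\ln n)^C$ for all large $n$ and $\lambda_j\le\rho^{-\beta j}j^C$ for all large $j$.
\end{enumerate}
In particular $f(\Theta_n)-f(\vartheta)\asymp_{\P}n^{-\beta}$.
\end{theorem}

\begin{proof}
Write $n=n_{j-1}+m$ with $1\le m\le t_j$, and let $\tau_j=\rho^{-\beta j}$. Then $c\le n^\beta\tau_j\le C$. In this proof $p$ is the exponent from Proposition~\ref{prop:stable}.

(i) For large $j$, Lemma~\ref{lem:sgd}(i) and \eqref{eq:control} bound the conditional expectation of $|\Theta_n|^2$, given the state at the start of epoch $j$, by $C\tau_jR_j^4$. Hence $\E[(|\Theta_n|^2/\tau_j)^{p/4}]\le C\,\E[R_j^p]$. Markov's inequality gives the assertion with exponent $p/4$.

(ii) It suffices to show that $\P(|\Theta_n|^2<x\tau_j)\to0$ along any sequence of pairs $(n,x)$ with $n\to\infty$, $x\to0$, and $m\tau_j\to T\in[0,\infty]$. By Proposition~\ref{prop:stable} we may restrict to $\{R_j\le K\}$ for fixed $K$. On this event $\lambda_j/\tau_j$ lies in a compact subset of $(0,\infty)$ and $|\Theta_{n_{j-1}}|^2\le K^4\tau_j$.

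Let $T>0$, and condition on any sequence of such values of $\lambda_j$ and $\Theta_{n_{j-1}}$. By Lemma~\ref{lem:sgd}(iv), every subsequence has a further subsequence along which $\Theta_n/\sqrt{\tau_j}$ converges in law to a Gaussian vector with non-zero covariance. Such a vector has no atoms. So the conditional probabilities tend to zero uniformly, as required. This covers in particular the ends of the epochs, since $t_j\tau_j\ge c$.

If $T=0$, then Lemma~\ref{lem:sgd}(ii) and \eqref{eq:flow} give $\Theta_n-\Theta_{n_{j-1}}=o_{\P}(\sqrt{\tau_j})$. The claim thus follows from the one for the end of epoch $j-1$.

(iii) By Proposition~\ref{prop:stable} and the Borel--Cantelli lemma, almost surely $R_j\le j^{2/p}$ for all large $j$. By \eqref{eq:control} this gives $|\Theta_{n_{j-1}}|^2\le\tau_jj^{8/p}$ and $\lambda_j\le C\tau_jj^{2/p}$. Lemma~\ref{lem:sgd}(iii) with $x=j^2\lambda_j$ and the Borel--Cantelli lemma show that almost surely $|\Theta_n|^2\le|\Theta_{n_{j-1}}|^2+j^2\lambda_j$ throughout all late epochs. Since $j$ is of order $\ln n$, the assertion follows.
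\end{proof}

Only late epochs enter these proofs. Theorem~\ref{thm:main} therefore remains true if the process is started in any later epoch from an arbitrary point $(\theta,\gamma)$.

\subsection{Non-convex objectives and uncapped learning rates}\label{sec:local}

We finally remove both (C) and the caps, keeping only the regularity assumed in Section~\ref{sec:alg}. The proof compares the process with a capped process for a modified loss.

\begin{cor}[Local convergence and exact orders]\label{cor:local}
Consider Framework~\ref{fw:grow} with $\rho^\beta<\rho_*$ and $\Gamma_j=\infty$ for all $j$. Let $\vartheta$ be a noisy critical point of $f$ at which $\nabla^2f$ is positive definite, and let $\cE=\{\Theta_n\to\vartheta\}$.
\begin{enumerate}
\item For all $\Theta_0$ and $\lambda_0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\P\bigl(\cE\cap\{n^\beta(f(\Theta_n)-f(\vartheta))\notin[K^{-1},K]\}\bigr)=0 .
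\]
\item There is $r>0$ such that $\P(\cE)\to1$ as $\lambda_0\to0$, uniformly in $|\Theta_0-\vartheta|\le r/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\vartheta=0$, and let $P(\cdot,x)$ be the second-order Taylor polynomial of $\ell(\cdot,x)$ at $0$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball. Define
\[
\tilde\ell(\theta,x)=P(\theta,x)+\chi(\theta/r)\bigl(\ell(\theta,x)-P(\theta,x)\bigr).
\]
The Hessian of the second term tends to zero uniformly as $r\to0$. So for a small $r\le1$ the loss $\tilde\ell$ satisfies (C), and it agrees with $\ell$ on $B=\{|\theta|\le r\}$. Below, $\Gamma_*$, \eqref{eq:uniform}, and Lemma~\ref{lem:sgd} refer to $\tilde\ell$.

Let $\cE_J$ be the event that in every epoch $j>J$ we have $\lambda_j\le1/j$ and neither a trial run nor the training run leaves $B$. These events increase with $J$. On $\cE_J$ the process agrees with the one that continues after epoch $J$ with the same samples, the loss $\tilde\ell$, and the caps $1/j$. Conditionally on the first $J$ epochs, Theorem~\ref{thm:main} applies to that process. Hence $\cE_J\subseteq\cE$ up to a null set, and (i) holds with $\cE_J$ in place of $\cE$.

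(i) It remains to show that $\cE\subseteq\bigcup_J\cE_J$ up to a null set. As $0$ is noisy, there are a unit vector $v$ and a set $E$ of mini-batches of probability $p_0>0$ such that $\langle v,G(\theta,\xi)\rangle\ge c$ for $\xi\in E$ and $\theta$ near $0$. Choose $\kappa>0$ with $p_0^\kappa\rho>1$ and let $l_j=\lceil\kappa j\rceil$. The probability that the training run of epoch $j$ has no $l_j$ consecutive mini-batches in $E$ is at most $\exp(-p_0^{l_j}\lfloor t_j/l_j\rfloor)$, which is summable. So almost surely on $\cE$ the iterate moves by at least $cl_j\lambda_j$ within every late epoch. This forces $j\lambda_j\to0$ on $\cE$.

For small $\kappa'>0$, Lemma~\ref{lem:sgd}(iii) gives a summable bound for the probability that $|\Theta_{n_{j-1}}|^2\le r^2/2$, $\lambda_{j-1}\le\kappa'/j$, and some trial run of epoch $j$ leaves $B$. The Borel--Cantelli lemma yields the inclusion.

(ii) Let $\lambda_0\le1$ and run the uncapped process with the loss $\tilde\ell$. Let $j_*$ be the first $j$ with $\Theta_{n_{j-1}}\notin B$ or $\lambda_{j-1}>\Gamma_*$, and put $W_j=\rho^{j/4}\lambda_{j-1}$. If $j$ is large, $j<j_*$, and $W_j\ge1$, then the conditions in \eqref{eq:uniform} hold. In that case $\ln W_{j+1}-\ln W_j$, which is always bounded, has conditional mean at most $-\delta_*$. As in Step~4 above we get $p>0$ with $\sup_j\E[W_j^p;\,j\le j_*]\le C$, uniformly in the initial data.

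Outside an event of probability at most $C\sum_{j>J}\rho^{-pj/8}$ we thus have $\lambda_{j-1}\le\rho^{-j/8}$ for $J<j\le j_*$. Take $J$ so large that $\rho^{-J/8}\le\Gamma_*$ and $\sum_{j>J}\rho^{-j/16}<r^2/2$. Then take $\lambda_0$ so small that, surely, $\lambda_0,\dots,\lambda_J\le\Gamma_*$ and all runs of the first $J$ epochs stay in $\{|\theta|^2\le r^2/2\}$. Apply Lemma~\ref{lem:sgd}(iii) with $x=\rho^{-j/16}$ successively to the runs of the epochs $j>J$. Outside a further event of probability at most $C\sum_{j>J}\rho^j\exp(-c\rho^{j/16})$, no run of epoch $j$ raises $|\theta|^2$ by more than $\rho^{-j/16}$.

On the remaining event $j_*=\infty$ and no run leaves $B$. The process then agrees with the one for $\ell$, and $\cE_{J'}$ occurs for large $J'$. Both exceptional probabilities tend to zero as $J\to\infty$, which proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} A.~Attia and T.~Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.
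\bibitem{CCW} A.~Carbery, M.~Christ, and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.
\bibitem{DJ} B.~Delyon and A.~Juditsky. Accelerated stochastic approximation. \emph{SIAM J. Optim.} 3 (1993), 868--881.
\bibitem{DGJ} S.~Dereich, R.~Graeber, and A.~Jentzen. Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100, 2024.
\bibitem{DJR} S.~Dereich, A.~Jentzen, and A.~Riekert. Learning rate adaptive stochastic gradient descent optimization methods: numerical simulations for deep learning methods for partial differential equations and convergence analyses. arXiv:2406.14340, 2024.
\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. in Appl. Probab.} 14 (1982), 502--525.
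\bibitem{Hansen} N.~Hansen. An analysis of mutative $\sigma$-self-adaptation on linear fitness functions. \emph{Evol. Comput.} 14 (2006), 255--275.
\bibitem{PBT} M.~Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.
\bibitem{Kesten} H.~Kesten. Accelerated stochastic approximation. \emph{Ann. Math. Statist.} 29 (1958), 41--59.
\bibitem{KJ} A.~Khaled and C.~Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.} 27 (1999), 1922--1938.
\bibitem{Lawrence} J.~Lawrence, A.~Kalinsky, H.~Bradfield, Y.~Carmon, and O.~Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
\bibitem{MN} S.~Meyer-Nieberg. \emph{Self-Adaptation in Evolution Strategies}. Dissertation, Universit\"at Dortmund, 2007.
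\bibitem{PDF} S.~Pesme, A.~Dieuleveut, and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. arXiv:2007.00534, 2020.
\bibitem{PC} A.~Plakhov and P.~Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434, 2005.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992), 838--855.
\bibitem{WYWG} X.~Wang, S.~Yuan, C.~Wu, and R.~Ge. Guarantees for tuning the step size using a learning-to-learn approach. arXiv:2006.16495, 2020.
\bibitem{WRLG} Y.~Wu, M.~Ren, R.~Liao, and R.~Grosse. Understanding short-horizon bias in stochastic meta-optimization. arXiv:1803.02021, 2018.
\bibitem{Zhao} Y.~Zhao, Y.-H. Yan, A.~Attia, T.~Koren, L.~Zhang, and P.~Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
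\end{thebibliography}

\end{document}
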